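\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\title{Information-theoretic thresholds for exact recovery in weighted stochastic block models with communities of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the threshold for exact recovery in the weighted stochastic block model with $K$ communities of size $n$, for all $n,K\ge2$ with $nK\to\infty$ and for arbitrary within-community and between-community weight distributions. For fixed $K$, the threshold is known to be governed by the Renyi divergence $D_{1/2}$. We show that when communities are small, a second Renyi divergence enters, whose order depends on the community size. If $n=o(\log K)$, the threshold is
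\[
\min\Big\{(n-1)D_{1/2},\ \frac n2D_{1-1/n}\Big\}=\log K,
\]
and for fixed $n$ this is accurate up to an additive $O(\log\log K)$. If $n\to\infty$, with no restriction on $K$, the threshold is determined by $D_{1/2}$ and an exponential moment of the strength of a single community. We also identify the ranges of $n$ and $K$ in which the two divergences determine the threshold for every pair of distributions. Below the threshold, every estimator succeeds with probability tending to 0.
\end{abstract}

\section{Introduction}

Network data often record the strength or type of an interaction as well as its presence. The weighted stochastic block model, which extends the model of Holland et al.~\cite{HLL}, describes such data by giving each pair of nodes an independent random weight. The weight has distribution $P$ if the two nodes share a community, and distribution $Q$ otherwise. The exact recovery problem asks how far apart $P$ and $Q$ must be for the whole partition to be identified.

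Jog and Loh~\cite{JL} answered this question for a fixed number $K$ of communities of size $n$, and for sparse discrete weights with bounded likelihood ratios. They showed that the threshold is $nI=\log n$, where $I$ is the Renyi divergence of order $\frac12$ between $P$ and $Q$. Avrachenkov et al.~\cite{ADL} later obtained the same threshold for arbitrary distributions, again for bounded $K$. In these results the only obstruction to recovery is that a few individual nodes look as though they belong elsewhere.

Problems such as record linkage and object tracking involve a very large number of small groups, and here a second obstruction appears. It may be possible to cut several communities into many pieces and reassemble the pieces into new communities that explain the data as well as the true ones. Since exact recovery tolerates no errors, it is enough for this to happen among the few communities whose weights are least informative. The threshold therefore reflects a balance between how rare such communities are and how many ways there are to reassemble them.

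In this paper we compute this balance and obtain the threshold for every $n$, $K$, $P$, and $Q$. No assumption is made on supports, tails, or likelihood ratios. When $n=o(\log K)$, and in particular for communities of fixed size, the second obstruction is measured by the Renyi divergence of order $1-\frac1n$. When $n\to\infty$, it is measured by a quantity $J$, which is defined through the cuts of a single community and does not involve $K$. The divergences of orders $\frac12$ and $1-\frac1n$ determine the threshold for all distributions if $n=o(\log K)$ or $K\le n^{1+o(1)}$. Between these two ranges they do so under a continuity condition, and we show that they can give the wrong answer without it.

Section~\ref{SecBackground} defines the model and reviews earlier work. Section~\ref{SecMain} states the results, beginning with achievability, continuing with impossibility and thresholds, and ending with particular models. The proofs are in Section~\ref{SecProofs}, with two technical lemmas deferred to the appendix. Section~\ref{SecDiscussion} lists open questions.

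\section{Background and problem setup}
\label{SecBackground}

Let $n,K\ge2$ and $N=nK$. Let $\Sigma$ be the set of partitions of $\{1,\dots,N\}$ into $K$ unlabeled communities of size $n$. Let $P$ and $Q$ be distributions on an arbitrary measurable space, with densities $p$ and $q$ relative to $P+Q$. Given $\sigma\in\Sigma$, each pair of nodes $e$ independently receives a weight
\begin{equation}
\label{EqnModel}
W_e\sim\begin{cases}P&\text{if $e$ lies inside a community of $\sigma$},\\ Q&\text{otherwise.}\end{cases}
\end{equation}
Limits refer to sequences of models with $N\to\infty$, along which all of $n,K,P,Q$ may vary. The Renyi divergence of order $\alpha\in(0,1)$ is
\[
D_\alpha=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},\qquad\text{and we write } I=D_{1/2}.
\]
It is nonnegative and nondecreasing in $\alpha$. If $P$ and $Q$ are mutually singular, recovery is trivial, so we assume they are not. All the $D_\alpha$ are then finite.

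For two communities and Bernoulli weights, the exact recovery threshold was found by Abbe et al.~\cite{ABH} and Mossel et al.~\cite{MNS}. Jog and Loh~\cite{JL} consider fixed $K$ and weights in $\{0,\dots,L\}$, with $P(\ell)=a_\ell\log n/n$ and $Q(\ell)=b_\ell\log n/n$ for $\ell\ge1$. They prove that maximum likelihood succeeds with probability tending to 1 if
\[
\sum_{\ell=1}^L\big(\sqrt{a_\ell}-\sqrt{b_\ell}\big)^2>1,
\]
and that it fails with probability at least $\frac13$ if the sum is below 1 and all $a_\ell,b_\ell$ are positive. For fixed $K$, optimal misclassification rates were then obtained by Yun and Proutiere~\cite{YP} for discrete labels and by Xu et al.~\cite{XJL} for regular densities. Avrachenkov et al.~\cite[Theorem 3.2]{ADL} allow arbitrary $P$ and $Q$. For bounded $K$ and independent uniform labels, they show that $nI=\log N$ is the threshold for the expected number of misclassified nodes to vanish.

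Less is known when $K$ grows. The minimax rate of Zhang and Zhou~\cite{ZZ} for Bernoulli weights holds when $nI/\log K\to\infty$, which at the scale of exact recovery means $K=N^{o(1)}$; see also Guo et al.~\cite{GFL} for $K\asymp\log n$. Chen and Xu~\cite{CX} allow many more communities and locate the threshold up to constant factors. G\"osgens and Dreveton~\cite{GD} give sufficient conditions for recovering small communities in unweighted graphs. The case $n=2$ is a planted matching problem. The condition $I-\log K\to\infty$ is known to suffice for its bipartite version~\cite[Remark 3]{DWXY}, and the same divergence governs the recovery of a hidden Hamiltonian cycle~\cite{BDTWX}.

Conditions involving the Kullback--Leibler divergence appear in related problems. Hajek et al.~\cite{HWX} show, under regularity assumptions, that recovering one hidden community requires such a condition in addition to a node-by-node condition. Hou and Liu~\cite{HL} obtain a Kullback--Leibler threshold for \emph{almost} exact recovery of a broad class of hidden sparse graphs. They assume that $D_\alpha$ is stable near $\alpha=1$, and they leave exact recovery open. Section~\ref{SecExamples} shows that the Kullback--Leibler divergence is not the right quantity for our problem in general.

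We now fix notation. The members of a partition $\pi$ of a set of nodes are called \emph{pieces}. We write $|\pi|$ for their number and $\partial\pi$ for the set of pairs that $\pi$ separates. For any partition $\pi$ of $\{1,\dots,N\}$, define the probability density
\[
f_\pi(w)=\prod_{e\notin\partial\pi}p(w_e)\prod_{e\in\partial\pi}q(w_e).
\]
Let $d=\log(p/q)$, and for a set $E$ of pairs let $\cS(E)=\sum_{e\in E}d(W_e)$. Under $P$, the variable $d$ takes values in $(-\infty,\infty]$ and satisfies
\begin{equation}
\label{EqnMGF}
\EE e^{-d}\le1,\qquad \EE e^{-td}=e^{-tD_{1-t}}\quad\text{for }0<t<1.
\end{equation}
The maximum likelihood estimator maximizes $f_\sigma(W)$ over $\Sigma$, breaking ties uniformly. Let $F$ be the event that it differs from the true partition. By symmetry, $\PP(F)$ does not depend on the true partition. It is also the smallest error probability of any estimator under the uniform prior on $\Sigma$, so lower bounds on $\PP(F)$ apply to all estimators.

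\section{Main results and consequences}
\label{SecMain}

All results below concern the model~\eqref{EqnModel}, with $P$ and $Q$ arbitrary unless stated otherwise.

\subsection{Renyi divergences and achievability}

Define
\[
R=\min\Big\{(n-1)I,\ \frac n2D_{1-1/n}\Big\}.
\]
Our first result is a finite-sample bound, intended for small communities.

\begin{theorem}[Proof in Section~\ref{SecPfAch}]
\label{ThmAch}
For all $n,K\ge2$,
\[
\PP(F)\le2(e^2n)^n\exp\Big(-\frac{R-\log K}2\Big).
\]
\end{theorem}

For fixed $n$, the usual union bound with Chernoff parameter $\frac12$ requires $\frac n2I\ge(1-o(1))\log K$, because of the partitions that share almost no pairs with the truth. Theorem~\ref{ThmAch} raises the order of the divergence in this requirement from $\frac12$ to $1-\frac1n$.

\subsection{Thresholds for weighted stochastic block models}

Each of the two divergences in $R$ gives a necessary condition, for all values of $n$ and $K$.

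\begin{theorem}[Proof in Section~\ref{SecPfImp}]
\label{ThmImp}
Suppose $N\to\infty$, and each model in the sequence satisfies at least one of
\begin{align}
(n-1)I&\le\log N-5\log\log N,\label{EqnLocal}\\
\frac n2D_{1-1/n}&\le\log K-5\log\log N.\label{EqnGlobal}
\end{align}
Then $\PP(F)\to1$.
\end{theorem}

The two theorems together settle the case of bounded communities.

\begin{corollary}
\label{CorFixed}
Let $n\ge2$ be fixed and let $K\to\infty$. If $R-\log K\to\infty$, then $\PP(F)\to0$. If $R\le\log K-6\log\log K$, then $\PP(F)\to1$.
\end{corollary}

Now let $n\to\infty$, and put $k_0=\lceil n/\log\log n\rceil$. Consider a single community, that is, $n$ nodes whose pairs have independent weights drawn from $P$. Define
\begin{equation}
\label{EqnJ}
T=\max\Big\{0,\ \min_{|\pi|\ge k_0}\frac{\cS(\partial\pi)}{|\pi|}\Big\},\qquad J=-\log\EE e^{-T},
\end{equation}
where $\pi$ ranges over partitions of the community. Thus $T$ is the least log-likelihood cost per piece of cutting the community into many pieces. It is a variant of the \emph{strength} of a weighted graph~\cite{Cun}. The number $J$ depends only on $n$, $P$, and $Q$.

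\begin{theorem}[Proof in Section~\ref{SecPfGen}]
\label{ThmGen}
Let $n\to\infty$, let $K\ge2$ vary arbitrarily, and fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $\min\{(n-1)I,\ J+\log n\}\ge(1+\epsilon)\log N$, then $\PP(F)\to0$.
\item[(b)] If $\min\{(n-1)I,\ J+\log n\}\le(1-\epsilon)\log N$, then $\PP(F)\to1$.
\end{enumerate}
\end{theorem}

Every sequence of models has a subsequence along which $n$ is constant or tends to infinity. Corollary~\ref{CorFixed} and Theorem~\ref{ThmGen} therefore give the threshold in all cases.

We next ask when $J$ can be replaced by a divergence. In view of Theorem~\ref{ThmImp}, this amounts to asking when the conditions
\begin{equation}
\label{EqnTwo}
(n-1)I\ge(1+\epsilon)\log N\qquad\text{and}\qquad\frac n2D_{1-1/n}\ge\log K+\epsilon\log N,
\end{equation}
for a fixed $\epsilon>0$, are sufficient for recovery.

\begin{theorem}[Proof in Section~\ref{SecPfTwo}]
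\label{ThmTwo}
Let $N\to\infty$. The conditions~\eqref{EqnTwo} imply $\PP(F)\to0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $n=o(\log K)$;
\item[(ii)] $K\le n^{1+o(1)}$;
\item[(iii)] $n\to\infty$, and $D_{1-t}\ge(1-o(1))D_{1-1/n}$ for some sequence $t\in(0,1)$ such that $t\min\{n,\log N\}/\log\log n\to\infty$.
\end{enumerate}
On the other hand, suppose $n/\log K\to\rho\in(0,\infty]$ and $\log K/\log N\to\beta>\frac12$. Then there are distributions on three points that satisfy~\eqref{EqnTwo} for some $\epsilon>0$ and all large $N$, and for which $\PP(F)\to1$.
\end{theorem}

Up to passing to subsequences, (i) and (ii) are thus exactly the ranges in which~\eqref{EqnTwo} is sufficient for all distributions. In case (ii), the first condition in~\eqref{EqnTwo} implies the second with a smaller $\epsilon$, because $D_{1-1/n}\ge I$. So the threshold of~\cite{JL}, in the form $nI=\log N$, holds for all distributions with up to $N^{1/2+o(1)}$ communities. Condition (iii) is of the same kind as the stability assumption of~\cite{HL}.

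\subsection{Colored and Gaussian block models}
\label{SecExamples}

We begin with a model in which the order $1-\frac1n$ can be seen directly. Fix $n\ge3$ and $a,b>0$, and take
\[
P(1)=K^{-a},\quad P(2)=1-K^{-a},\qquad Q(1)=K^{-b},\quad Q(0)=1-K^{-b}.
\]
Then $D_\alpha=\big(\frac{\alpha}{1-\alpha}a+b\big)\log K$, and Corollary~\ref{CorFixed} places the threshold at
\[
\min\Big\{(n-1)(a+b),\ \binom n2a+\frac n2b\Big\}=1.
\]
The second term is the smaller one when $b>(n-1)a$. Since $D_\alpha$ is strictly increasing here, no other order could replace $1-\frac1n$ in $R$. For instance, recovery is impossible when $n=3$, $a=0.1$, and $b=0.45$, although $(n-1)I=1.1\log K$ and the Kullback--Leibler divergence is infinite.

The second term has a simple interpretation. About $m=K^{1-a\binom n2}$ communities have weight 1 on all their pairs. By the threshold for clique factors in random graphs~\cite{JKV}, one expects their nodes to admit a second partition into such communities once $K^{-b}$ exceeds $m^{-2/n}$. This happens when $\binom n2a+\frac n2b<1$.

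For the model of~\cite{JL} with a growing number of communities, we obtain the following.

\begin{corollary}
Fix positive numbers $a_1,\dots,a_L$ and $b_1,\dots,b_L$. Let $P(\ell)=a_\ell\log N/n$ and $Q(\ell)=b_\ell\log N/n$ for $1\le\ell\le L$, with the remaining mass at 0. Suppose $n/\log N\to\infty$ and $\log K/\log N\to\beta$. If
\[
\sum_{\ell=1}^L\big(\sqrt{a_\ell}-\sqrt{b_\ell}\big)^2>1\qquad\text{and}\qquad\sum_{\ell=1}^L\Big(a_\ell\log\frac{a_\ell}{b_\ell}-a_\ell+b_\ell\Big)>2\beta,
\]
then $\PP(F)\to0$. If either inequality is strictly reversed, then $\PP(F)\to1$.
\end{corollary}

To see this, write $1-\int p^{1-t}q^t=\int\big((1-t)p+tq-p^{1-t}q^t\big)$. The weight 0 contributes $O(t\log^2N/n^2)$ to the right side. Hence $nI/\log N$ converges to the first sum, and $nD_{1-t}/\log N$ converges to the second whenever $t\to0$. Now apply Theorem~\ref{ThmImp}, and Theorem~\ref{ThmTwo}(iii) with $t=(\log N)^{-1/2}$.

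For Gaussian weights, one formula covers everything from matchings to two communities. The two-community case is known; see~\cite{PK}.

\begin{corollary}
Let $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$, and let $n,K\ge2$ be arbitrary with $N\to\infty$. If $(n-1)\mu^2\ge(4+\epsilon)\log N$, then $\PP(F)\to0$. If $(n-1)\mu^2\le(4-\epsilon)\log N$, then $\PP(F)\to1$.
\end{corollary}

Here $D_\alpha=\alpha\mu^2/2$, so both terms in $R$ equal $(n-1)\mu^2/4$. The corollary follows from Theorems~\ref{ThmImp} and~\ref{ThmTwo}, using (i) for bounded $n$ and (iii) with $t=(\log n)^{-1/2}$ for $n\to\infty$.

\section{Proofs of theorems}
\label{SecProofs}

We write $\PP_\sigma$ and $\EE_\sigma$ when the true partition needs to be specified. In asymptotic arguments, inequalities are asserted for all models far enough along the sequence.

\subsection{Proof of Theorem~\ref{ThmAch}}
\label{SecPfAch}

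Restricting a union bound to a typical event is a classical device in coding theory~\cite{Gal}. We need a version that restricts both the true partition and its competitor.

\begin{lemma}
\label{LemUnion}
For any events $G_\sigma$, $\sigma\in\Sigma$, determined by the weights,
\[
\PP(F)\le\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\Big(\PP_\sigma(G_\sigma^c)+\sum_{\tau\ne\sigma}\int_{G_\sigma\cap G_\tau}\sqrt{f_\sigma f_\tau}\Big).
\]
\end{lemma}

\begin{proof}
Consider the estimator that maximizes $f_\tau\mathbf 1_{G_\tau}$ over $\tau\in\Sigma$. Suppose $G_\sigma$ holds, $f_\sigma>0$, and the estimator returns $\tau\ne\sigma$. Then $G_\tau$ holds and $f_\sigma\le\sqrt{f_\sigma f_\tau}$. So the right side bounds the average error probability of this estimator, which is at least $\PP(F)$.
\end{proof}

The next lemma explains why only two orders appear in $R$.

\begin{lemma}
\label{LemOrders}
A partition of $n$ nodes into $k$ pieces separates at least $(k-1)(n-k/2)$ pairs. Moreover, $(n-k/2)D_{1-1/k}\ge R$ for all real $k\in[2,n]$.
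\end{lemma}

\begin{proof}
The number of unseparated pairs is largest when $k-1$ pieces are singletons, and $\binom n2-\binom{n-k+1}2=(k-1)(n-k/2)$.

The function $\phi(t)=tD_{1-t}$ is concave on $(0,1)$, by~\eqref{EqnMGF} and H\"older's inequality. Its perspective $k\phi(1/k)=D_{1-1/k}$ is therefore concave in $k$. The geometric mean of two nonnegative concave functions is concave, so $(n-k/2)D_{1-1/k}$ attains its minimum over $[2,n]$ at an endpoint. The values at the endpoints are the two terms in $R$.
\end{proof}

Let $g=R-\log K$ and $y=(e^2n)^ne^{-g/2}$. We may assume $y\le\frac12$, and in particular $g>0$. For a partition $\pi$ of a set of $n$ nodes into $k\ge2$ pieces, put
\[
\psi(\pi)=\big(K^{k-1}e^{-\cS(\partial\pi)}\big)^{1/k}.
\]
If the weights on $\partial\pi$ are independent with distribution $P$, then~\eqref{EqnMGF} and Lemma~\ref{LemOrders} give
\begin{equation}
\label{EqnPsi}
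\EE\psi(\pi)=K^{(k-1)/k}\exp\Big(-\frac{|\partial\pi|}kD_{1-1/k}\Big)\le e^{-g(k-1)/k}\le e^{-g/2}.
\end{equation}
Let $G_\sigma$ be the event that $f_\sigma>0$ and that the sum of $\psi(\pi)$, over all such partitions of all communities of $\sigma$, is at most $K$. A community has at most $n^n$ partitions, so Markov's inequality gives $\PP_\sigma(G_\sigma^c)\le n^ne^{-g/2}\le y$.

Fix $\tau\ne\sigma$, and let $h\ge2$ be the number of communities of $\sigma$ that are not communities of $\tau$. On these, $\tau$ induces partitions $\pi_1,\dots,\pi_h$ with $k_1,\dots,k_h\ge2$ pieces. Let $r=\sum_jk_j$. On $G_\sigma$, the numbers $x_j=h\psi(\pi_j)/K$ sum to at most $h$. Since $x_j^{k_j-2}\le e^{nx_j}$, we have $\prod_j\psi(\pi_j)^{k_j-2}\le e^{nh}(K/h)^{r-2h}$. Therefore
\begin{equation}
\label{EqnOneSide}
\prod_{j=1}^he^{-\cS(\partial\pi_j)}=K^{h-r}\prod_{j=1}^h\psi(\pi_j)^{k_j}\le e^{nh}K^{-h}h^{2h-r}\prod_{j=1}^h\psi(\pi_j)^2.
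\end{equation}
Similarly, $\sigma$ induces partitions $\pi_1',\dots,\pi_h'$ on the $h$ communities of $\tau$ that are not in $\sigma$. These consist of the same $r$ pieces, so they satisfy~\eqref{EqnOneSide} on $G_\tau$, with the same $h$ and $r$.

Let $\tilde\EE$ denote expectation when the weights are independent, with distribution $P$ on pairs inside a community of $\sigma$ or of $\tau$, and $Q$ elsewhere. The $2h$ sets $\partial\pi_j$ and $\partial\pi_j'$ are disjoint. By~\eqref{EqnOneSide} and~\eqref{EqnPsi},
\[
\int_{G_\sigma\cap G_\tau}\sqrt{f_\sigma f_\tau}=\tilde\EE\Big[\mathbf 1_{G_\sigma\cap G_\tau}\prod_{j=1}^he^{-\cS(\partial\pi_j)/2}e^{-\cS(\partial\pi_j')/2}\Big]\le e^{nh}K^{-h}h^{2h-r}e^{-gh}.
\]
There are at most $K^hn^{nh}/h!$ ways to choose the $h$ communities and their partitions. Each choice arises from at most $h^r/h!$ partitions $\tau$, since $\tau$ distributes the $r$ pieces among $h$ unlabeled communities. Using $h!\ge(h/e)^h$ and Lemma~\ref{LemUnion}, we conclude that
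\[
\PP(F)\le y+\sum_{h\ge2}\big(n^ne^{n+2-g}\big)^h\le y+\sum_{h\ge2}y^h\le2y.
\]

\subsection{Proof of Theorem~\ref{ThmImp}}
\label{SecPfImp}

By passing to subsequences, we may treat the two conditions separately.

\medskip\noindent\textbf{Case 1: condition~\eqref{EqnLocal} holds.} We show that many exchanges of two nodes have likelihood at least a constant fraction of that of the truth $\sigma$. As in~\cite{ABH,JL}, we reserve a small set of nodes to gain independence. In each community $A$, call $u=\lceil n/\log^2N\rceil$ fixed nodes \emph{candidates}, and let $A^\circ$ be the set of remaining nodes. Then $1\le u\le n-1$ and $(u-1)I\to0$. The total number of candidates is $v=Ku\ge N/\log^2N$.

Let $\bar P,\bar Q$ be the $(n-u)$-fold products of $P,Q$, with densities $\bar p,\bar q$, and let $Z=\log(\bar p/\bar q)$. We have
\[
\int\sqrt{\bar p\bar q}=e^{-(n-u)I/2}\ge\frac{(\log N)^{5/2}}{\sqrt N},\qquad\int_{|Z|>\log N}\sqrt{\bar p\bar q}\le\frac2{\sqrt N}.
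\]
So there is an interval $\mathcal I$ of length 1 with $\int_{Z\in\mathcal I}\sqrt{\bar p\bar q}\ge(\log N)^{3/2}/(3\sqrt N)$. By the Cauchy--Schwarz inequality,
\[
\theta:=\bar P(Z\in\mathcal I)\,\bar Q(Z\in\mathcal I)\ge\frac{\log^3N}{9N},\qquad\text{and hence }v\theta\to\infty.
\]

Write $\cS(i,A^\circ)$ for the sum of $d(W_e)$ over the pairs joining $i$ to $A^\circ$. Call a pair of candidates $i\in A$, $j\in B$, with $A\ne B$, \emph{ambiguous} if the four sums $\cS(i,A^\circ)$, $\cS(i,B^\circ)$, $\cS(j,A^\circ)$, $\cS(j,B^\circ)$ all lie in $\mathcal I$. This has probability $\theta^2$. The events for disjoint pairs are independent, and two pairs sharing one candidate are both ambiguous with probability at most $\theta^3$. The number $X$ of ambiguous pairs thus satisfies $\EE X\ge v^2\theta^2/4$ and $\operatorname{Var}X\le\EE X+v^3\theta^3$. By Chebyshev's inequality, $X\to\infty$ in probability.

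Exchanging the nodes of an ambiguous pair gives a partition $\tau$ with $f_\tau/f_\sigma\ge e^{-2}\Lambda_{ij}$. Here $\Lambda_{ij}$ is the likelihood ratio of the $4(u-1)$ weights joining $i$ and $j$ to the other candidates of $A\cup B$. We have $\EE\Lambda_{ij}\le1$ and $\EE\sqrt{\Lambda_{ij}}=e^{-2(u-1)I}\to1$. Hence $\EE(\sqrt{\Lambda_{ij}}-1)^2\to0$, and so $\PP(\Lambda_{ij}<\frac12)\to0$.

The weights between candidates are independent of the set of ambiguous pairs. Conditioning on this set and applying Markov's inequality, we find that with probability tending to 1, at least half of the ambiguous pairs have $\Lambda_{ij}\ge\frac12$. Different pairs give different partitions, because the sets $A^\circ$ are nonempty. Therefore $\sum_\tau f_\tau/f_\sigma\to\infty$ in probability. Finally, for any estimator $\hat\sigma$ and any $z>0$,
\[
\frac1{|\Sigma|}\sum_\sigma\PP_\sigma\Big(\hat\sigma=\sigma,\ \sum_\tau f_\tau\ge zf_\sigma\Big)\le\frac1{z|\Sigma|}\int\sum_\tau f_\tau=\frac1z.
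\]
Since $z$ is arbitrary, $\PP(F)\to1$.

\medskip\noindent\textbf{Case 2: condition~\eqref{EqnGlobal} holds.} We use a change of measure in the spirit of Verd\'u and Han~\cite{VH}, stated in a form that also serves for Theorem~\ref{ThmGen}. Suppose a rule declares each set of fewer than $n$ nodes to be \emph{admissible} or not. The rule may use only the size of the set and the weights inside it, and must be invariant under relabeling of nodes. A partition of a community is admissible if it has at least two pieces and all its pieces are admissible.

\begin{lemma}
\label{LemConverse}
Suppose the expected number of admissible partitions of a community is at most $M$. Let $m\ge1$ be an integer and $\gamma\in\mathbb R$. Call a community \emph{fragile} if it has an admissible partition $\pi$ with
\[
\cS(\partial\pi)\le(|\pi|-1)\log m-\gamma.
\]
If a community is fragile with probability at least $2m/K$, then
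\[
1-\PP(F)\le e^{-m/4}+\Big(\frac{eKM}me^{2n-\gamma}\Big)^m.
\]
\end{lemma}

The proof requires a count of reassemblies. Let $\Pi$ be the set of partitions of $\{1,\dots,N\}$ obtained from a member of $\Sigma$ by splitting exactly $m$ communities, each into at least two pieces. For $\pi\in\Pi$, let $r(\pi)$ be the number of pieces of size less than $n$, and let $\nu(\pi)$ be the number of $\sigma\in\Sigma$ that $\pi$ refines.

\begin{lemma}[Proof in Appendix~\ref{AppCount}]
\label{LemCount}
Every $\pi\in\Pi$ satisfies $\nu(\pi)\ge m^{r(\pi)-m}e^{-2nm}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemConverse}]
Let $H_\sigma$ be the event that $f_\sigma>0$ and at least $m$ communities of $\sigma$ are fragile. The number of fragile communities is binomial with mean at least $2m$, so a Chernoff bound gives $\PP_\sigma(H_\sigma^c)\le e^{-m/4}$.

For $\pi\in\Pi$, let $A_\pi$ be the event that all its pieces of size less than $n$ are admissible. On $H_\sigma$, splitting $m$ fragile communities produces some $\pi\in\Pi$ for which $A_\pi$ holds and
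\[
f_\sigma\le m^{r(\pi)-m}e^{-\gamma m}f_\pi\le e^{(2n-\gamma)m}\nu(\pi)f_\pi.
\]
It follows that
\[
1-\PP(F)\le e^{-m/4}+\frac1{|\Sigma|}\int\max_\sigma f_\sigma\mathbf 1_{H_\sigma}\le e^{-m/4}+\frac{e^{(2n-\gamma)m}}{|\Sigma|}\sum_{\pi\in\Pi}\nu(\pi)\int_{A_\pi}f_\pi.
\]
The event $A_\pi$ depends only on weights inside pieces of $\pi$. So $\int_{A_\pi}f_\pi=\PP_\sigma(A_\pi)$ whenever $\pi$ refines $\sigma$, and
\[
\frac1{|\Sigma|}\sum_{\pi\in\Pi}\nu(\pi)\int_{A_\pi}f_\pi=\frac1{|\Sigma|}\sum_\sigma\ \sum_{\pi\in\Pi\text{ refining }\sigma}\PP_\sigma(A_\pi)\le\binom KmM^m\le\Big(\frac{eKM}m\Big)^m.\qedhere
\]
\end{proof}

For Case 2, declare only singletons admissible, so that $M=1$. Let $U$ be the sum of $d(W_e)$ over all pairs in one community, and let $V=(U+\log K)/n$. By~\eqref{EqnMGF} and~\eqref{EqnGlobal},
\[
\int_{-\infty}^\infty Ke^{-\lambda}\PP(V\le\lambda)\,d\lambda=K\,\EE e^{-V}=\exp\Big(\frac{n-1}n\Big(\log K-\frac n2D_{1-1/n}\Big)\Big)\ge(\log N)^{5/2}.
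\]
Since $\EE e^{-U}\le1$, we have $\PP(V\le\lambda)\le e^{n\lambda}/K$. The range $\lambda<0$ therefore contributes at most 1 to the integral, as does the range $\lambda>\log K$. Hence some $\lambda\in[0,\log K]$ satisfies $K\PP(V\le\lambda)\ge4e^\lambda\log N$.

Take $m=\lceil e^\lambda\log N\rceil$ and $\gamma=\log(K/m)+n\log\log N$. Then $\PP(V\le\lambda)\ge2m/K$. If $V\le\lambda$, then $U\le n\lambda-\log K\le(n-1)\log m-\gamma$, so the community is fragile. Lemma~\ref{LemConverse} gives
\[
1-\PP(F)\le e^{-m/4}+\Big(e\Big(\frac{e^2}{\log N}\Big)^n\Big)^m\longrightarrow0.
\]

\subsection{Proof of Theorem~\ref{ThmGen}}
\label{SecPfGen}

The proof of Theorem~\ref{ThmAch} pays a factor $n^n$ for the partitions of each community, which is too much in general. The next two lemmas avoid this cost. For a single community and $0<t<1$, define
\[
\Delta_t=\max_\pi\big\{|\partial\pi|D_{1-t}-\cS(\partial\pi)\big\}.
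\]
The maximum includes the partition with one piece, so $\Delta_t\ge0$.

\begin{lemma}
\label{LemAverage}
For every integer $s\ge2$, we have $\EE e^{t(1-1/s)\Delta_t}\le s^n$. Consequently, if $2/k_0\le t<1$, then
\begin{equation}
\label{EqnJLower}
J\ge\frac{n-1}2D_{1-t}-\frac{2\log\log n}t.
\end{equation}
\end{lemma}

\begin{proof}
Color the pieces of a maximizing partition independently and uniformly with $s$ colors, and merge pieces of the same color. Each separated pair stays separated with probability $1-1/s$. So some partition $\pi$ with at most $s$ pieces has $|\partial\pi|D_{1-t}-\cS(\partial\pi)\ge(1-1/s)\Delta_t$. There are at most $s^n$ partitions with at most $s$ pieces, and each fixed one satisfies $\EE\exp\{t(|\partial\pi|D_{1-t}-\cS(\partial\pi))\}=1$ by~\eqref{EqnMGF}. This proves the first claim.

For $2\le k\le n$, we have $(k-1)(n-k/2)\ge k(n-1)/2$. Lemma~\ref{LemOrders} then gives $T\ge\frac{n-1}2D_{1-t}-\Delta_t/k_0$. By Jensen's inequality and the first claim with $s=2$, we have $\EE e^{\Delta_t/k_0}\le2^{2n/(tk_0)}$. This yields~\eqref{EqnJLower}.
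\end{proof}

For the rest of this proof, a set $B$ is admissible if $|B|\ge n/\log N$, or if the pairs $e\subseteq B$ with $d(W_e)>1$ form a connected graph on $B$. In particular, singletons are admissible.

\begin{lemma}[Proof in Appendix~\ref{AppRegular}]
\label{LemRegular}
Suppose $n\to\infty$ and $nI\le3\log N$. There is a deterministic $\eta=o(k_0\log N)$ such that the expected number of admissible partitions of a community is at most $e^\eta$. Moreover, with probability at least $1-N^{-2}$, a community is \emph{regular}, meaning that $p(W_e)>0$ for all its pairs and:
\begin{enumerate}
\item[(1)] it has at most $e^\eta$ admissible partitions;
\item[(2)] every partition $\pi$ with $|\pi|\ge2$ has an admissible refinement $\pi'$ with $\cS(\partial\pi')\le\cS(\partial\pi)+\eta$;
\item[(3)] every partition $\pi$ satisfies $\cS(\partial\pi)\ge|\partial\pi|I-\eta$.
\end{enumerate}
\end{lemma}

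\noindent\textbf{Part (a).} We may assume $\epsilon\le\frac14$. We may also assume $nI\le3\log N$. Otherwise, replace each weight independently by a new erasure symbol, with the probability that makes $nI=3\log N$ in the resulting model. This cannot decrease $\PP(F)$, and by~\eqref{EqnJLower} with $t=\frac12$, the resulting model still satisfies the hypothesis. Put $\delta=\epsilon/4$, so that
\begin{equation}
\label{EqnDelta}
(1-\delta)nI\ge(1+\epsilon/2)\log N.
\end{equation}

Let $T_A$ be the variable in~\eqref{EqnJ} for the community $A$. For a family $\cH$ of communities, let $G_\cH$ be the event that all of them are regular and $\sum_{A\in\cH}e^{-T_A}\le N^{-\epsilon/2}$. We apply Lemma~\ref{LemUnion} with the events $G_\sigma$. Since $Ke^{-J}\le N^{-\epsilon}$, we have $\PP_\sigma(G_\sigma^c)\le N^{-1}+N^{-\epsilon/2}$. Note that $G_\sigma\subseteq G_\cH$ whenever $\cH\subseteq\sigma$.

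\emph{Step 1: a bound for one competitor.} Fix $\tau\ne\sigma$. A \emph{core} is an intersection of a community of $\sigma$ with a community of $\tau$ that has more than $(1-\delta)n$ nodes. Each community contains at most one core, and is called \emph{broken} if it contains none. Let $\cH$ be the family of broken communities of $\sigma$. Let $\cL$ be the set of nodes that lie in unbroken communities of $\sigma$ but outside the cores. Write $h=|\cH|$ and $\ell=|\cL|$. Both numbers are unchanged if $\sigma$ and $\tau$ are interchanged, and $(h,\ell)\ne(0,0)$.

Among the pairs separated by $\tau$, let $E_1$ and $E_2$ be those inside broken and unbroken communities of $\sigma$, respectively. Define $E_1'$ and $E_2'$ by interchanging $\sigma$ and $\tau$. Each node of $\cL$ is separated from the core of its community, so $|E_2|\ge(1-\delta)n\ell$. The same bound holds for $|E_2'|$.

Let $g_{\sigma\tau}$ be the product over pairs that has the factor $q$ on $E_1$, the factor $p$ on $E_1'$, the factor $\sqrt{pq}$ on $E_2\cup E_2'$, and the common factor of $f_\sigma$ and $f_\tau$ elsewhere. Then $g_{\sigma\tau}g_{\tau\sigma}=f_\sigma f_\tau$, so $\sqrt{f_\sigma f_\tau}\le(g_{\sigma\tau}+g_{\tau\sigma})/2$. Lemma~\ref{LemUnion} gives
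\begin{equation}
\label{EqnSym}
\PP(F)\le o(1)+\frac1{|\Sigma|}\sum_\sigma\sum_{\tau\ne\sigma}\int_{G_\sigma}g_{\sigma\tau}.
\end{equation}
The event $G_\cH$ depends only on the weights inside the communities in $\cH$, and it requires $p>0$ at these weights. Integrating out all other weights, we get
\begin{equation}
\label{EqnOneTau}
\int_{G_\sigma}g_{\sigma\tau}\le\int_{G_\cH}g_{\sigma\tau}\le e^{-(1-\delta)n\ell I}\,\EE_\sigma\big[\mathbf 1_{G_\cH}e^{-\cS(E_1)}\big].
\end{equation}

\emph{Step 2: the cost of broken communities.} Fix $\sigma$, $\cH$, $\cL$, and weights in $G_\cH$. For each $A\in\cH$, let $\pi_A$ be an admissible partition of $A$ whose pieces have at most $(1-\delta)n$ nodes. We claim that
\begin{equation}
\label{EqnBroken}
\prod_{A\in\cH}h^{|\pi_A|}e^{-\cS(\partial\pi_A)}\le\big(e^nN^{-\epsilon k_0/2}\big)^h.
\end{equation}
On $G_\cH$, each $T_A$ is positive, and the numbers $x_A=hN^{\epsilon/2}e^{-T_A}$ sum to at most $h$. If $|\pi_A|\ge k_0$, the definition of $T_A$ bounds the factor for $A$ by
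\[
(he^{-T_A})^{|\pi_A|}=(x_AN^{-\epsilon/2})^{|\pi_A|}\le e^{nx_A}N^{-\epsilon k_0/2}.
\]
Suppose instead that $|\pi_A|<k_0$. Each node is separated from at least $\delta n$ others, so $|\partial\pi_A|\ge\delta n^2/2$. By property (3), and since $nI\ge\log N$ and $k_0=o(n)$, the factor is at most
\[
\exp\Big(k_0\log N-\frac\delta2n\log N+\eta\Big)\le N^{-\epsilon k_0/2}.
\]
Multiplying over $A\in\cH$ proves~\eqref{EqnBroken}.

\emph{Step 3: summing over competitors.} Each $\tau$ with the given $\cH$ and $\cL$ induces a partition on every $A\in\cH$. Refine it by property (2) to an admissible partition $\pi_A$. Then
\[
e^{-\cS(E_1)}\le e^{\eta h}\prod_{A\in\cH}e^{-\cS(\partial\pi_A)}.
\]
By property (1), at most $e^{\eta h}$ tuples $(\pi_A)_{A\in\cH}$ can arise.

Fix one such tuple, with $r\le nh$ pieces in total. The cores are determined by $\cH$ and $\cL$, and at most $\ell$ of them have fewer than $n$ nodes. To specify $\tau$, we send each of the $r$ pieces and each of the $\ell$ nodes of $\cL$ either to one of these cores or to one of the $h$ broken communities of $\tau$. The cores have $\ell$ vacancies in total, so the number $j$ of objects sent to cores is at most $\ell$. There are at most $2^{r+\ell}$ ways to choose these objects. There are then at most $\ell^jh^{r+\ell-j}\le h^r(h+\ell)^\ell$ ways to choose all the destinations, where $0^0=1$. Together with~\eqref{EqnBroken}, this gives
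\[
\sum_{\tau\text{ with given }\cH,\cL}e^{-\cS(E_1)}\le2^\ell(h+\ell)^\ell\big((2e)^ne^{2\eta}N^{-\epsilon k_0/2}\big)^h\qquad\text{on }G_\cH.
\]
There are at most $K^h$ choices of $\cH$ and $N^\ell/\ell!$ choices of $\cL$, and $(h+\ell)^\ell/\ell!\le e^{h+\ell}$. Combining this with~\eqref{EqnDelta}, \eqref{EqnSym}, and~\eqref{EqnOneTau}, we obtain
\[
\PP(F)\le o(1)+\sum_{(h,\ell)\ne(0,0)}\big(eK(2e)^ne^{2\eta}N^{-\epsilon k_0/2}\big)^h\big(2eN^{-\epsilon/2}\big)^\ell.
\]
Each of $\log K$, $n$, and $\eta$ is $o(k_0\log N)$. Both bases therefore tend to 0, and $\PP(F)\to0$.

\medskip\noindent\textbf{Part (b).} Theorem~\ref{ThmImp} covers the models with $(n-1)I\le(1-\epsilon)\log N$, so we may assume $J\le\log K-\epsilon\log N$. Inequality~\eqref{EqnJLower} with $t=\frac12$ then gives $nI\le3\log N$, and Lemma~\ref{LemRegular} applies. We have
\[
N^\epsilon\le K\,\EE e^{-T}\le1+\int_0^{\log K}Ke^{-\lambda}\PP(T\le\lambda)\,d\lambda.
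\]
So some $\lambda\in[0,\log K]$ satisfies $K\PP(T\le\lambda)\ge e^\lambda N^{\epsilon/2}$. Let $m=\lceil e^\lambda N^{\epsilon/4}\rceil$. The probability that a community is regular and has $T\le\lambda$ is at least $(e^\lambda N^{\epsilon/2}-1)/K\ge2m/K$. In particular, $m\le K$.

Such a community has a partition $\pi$ with $|\pi|\ge k_0$ and $\cS(\partial\pi)\le\lambda|\pi|$. The admissible refinement $\pi'$ from property (2) has $|\pi'|\ge|\pi|$, so
\[
\cS(\partial\pi')\le\lambda|\pi'|+\eta\le(|\pi'|-1)\log m-\gamma,\qquad\text{where }\gamma=\frac\epsilon4k_0\log N-\eta-\log K.
\]
The community is therefore fragile. Apply Lemma~\ref{LemConverse} with $M=e^\eta$. Since $m\to\infty$ and $Ke^{\eta+2n-\gamma}\to0$, we conclude that $\PP(F)\to1$.

\subsection{Proof of Theorem~\ref{ThmTwo}}
\label{SecPfTwo}

The conditions~\eqref{EqnTwo} give $R\ge\log K+\epsilon\log N$, so Theorem~\ref{ThmAch} covers subsequences with bounded $n$. We may thus assume $n\to\infty$. By Theorem~\ref{ThmGen}, it suffices to show that $J\ge\log K+\frac\epsilon4\log N$.

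In case (i), fix an integer $s\ge2$. For $k_0\le k\le n$, put $k'=(1-1/s)k$. Then $k'\in[2,n]$ and $n-k/2\ge(1-1/s)(n-k'/2)$. By Lemma~\ref{LemOrders}, every partition $\pi$ with $k$ pieces satisfies
\[
\frac{\cS(\partial\pi)}k\ge\frac{|\partial\pi|D_{1-1/k'}-\Delta_{1/k'}}k\ge\Big(1-\frac1{k_0}\Big)\Big(1-\frac1s\Big)R-\frac{\Delta_{1/k'}}k.
\]
Lemma~\ref{LemAverage} with $t=1/k'$ gives $\EE e^{\Delta_{1/k'}/k}\le s^n$. Bounding the maximum over $k$ by a sum, we get
\[
J\ge\Big(1-\frac1{k_0}\Big)\Big(1-\frac1s\Big)R-n\log s-\log n.
\]
Since $n=o(\log K)$, a large enough constant $s$ gives the required bound.

In case (ii), we have $\log K\le(\frac12+o(1))\log N$, while~\eqref{EqnJLower} with $t=\frac12$ gives $J\ge(\frac{1+\epsilon}2-o(1))\log N$.

In case (iii), we have $t\ge2/k_0$ and $(\log\log n)/t=o(\log N)$. So~\eqref{EqnJLower} gives $J\ge(1-o(1))\frac n2D_{1-1/n}-o(\log N)$, which is enough.

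It remains to construct the distributions in the last assertion. Choose a constant $c>0$ such that
\[
c(n-1)\ge4\log K\qquad\text{and}\qquad1-\frac{e^{-c}}2<\beta.
\]
If $\rho<\infty$, then $\beta=1$ and any $c>4/\rho$ works. If $\rho=\infty$, any small enough $c$ works, because $\beta>\frac12$. Next choose $a>1$ with $a(1-e^{-c}/2)<\beta$, and set
\[
P(1)=1-\frac cn,\quad P(2)=\frac cn,\qquad Q(1)=N^{-a/n},\quad Q(0)=1-N^{-a/n}.
\]
Then $D_\alpha=\frac an\log N-\frac\alpha{1-\alpha}\log(1-\frac cn)$. Hence $nI\ge a\log N$ and $\frac n2D_{1-1/n}\ge\frac{c(n-1)}2\ge2\log K$, so~\eqref{EqnTwo} holds for some $\epsilon>0$.

Inside a community, the pairs of weight 2 form an Erd\H{o}s--R\'enyi graph with edge probability $c/n$. With probability tending to 1, this graph has $(e^{-c}+o(1))n$ isolated nodes. Make each of these a singleton piece, and keep the other nodes together. The resulting partition has $k=(e^{-c}+o(1))n\ge k_0$ pieces. It separates $(k-1)(n-k/2)$ pairs, all of weight 1, and $d(1)\le\frac an\log N$. Therefore
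\[
T\le\Big(a\Big(1-\frac{e^{-c}}2\Big)+o(1)\Big)\log N
\]
with probability tending to 1, and $J$ obeys a bound of the same form. By the choice of $a$, Theorem~\ref{ThmGen}(b) gives $\PP(F)\to1$.

\section{Discussion and open questions}
\label{SecDiscussion}

To first order, exact recovery in the homogeneous weighted block model is limited by two kinds of error: the exchange of individual nodes, and the reassembly of weak communities. The first is always measured by $D_{1/2}$. The second is measured by $D_{1-1/n}$ for small communities and by $J$ for growing ones. Several questions remain open.

\begin{itemize}
\item \textbf{The critical window.} For fixed $n$, Corollary~\ref{CorFixed} leaves a window of width $O(\log\log K)$. We do not know the best constant, or the limiting success probability inside the window.

\item \textbf{A closed form for $J$.} Outside the cases of Theorem~\ref{ThmTwo}, we have reduced the threshold to a cut problem on one community but have not solved that problem. The example in Section~\ref{SecPfTwo} suggests that a formula would involve the component structure of the sparse graph of highly informative pairs.

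\item \textbf{Unknown community sizes.} We have assumed that all communities have the same known size, so that a node can move only if another takes its place. Without this constraint there are more competing partitions, and the threshold may change when $K$ is polynomial in $N$.

\item \textbf{Efficient algorithms.} Our results are information-theoretic. For $n=2$, maximum likelihood is a weighted matching problem and can be solved in polynomial time. For fixed $n\ge3$, we do not know for which distributions the threshold $R=\log K$ can be attained efficiently.
\end{itemize}

\appendix

\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{LemCount}}
\label{AppCount}

Write $r=r(\pi)$. Fix one $\sigma\in\Sigma$ that $\pi$ refines, and number its split communities $1,\dots,m$. Let $r_{b,j}$ be the number of pieces of size $b$ in community $j$, and let $r_b=\sum_jr_{b,j}$. Any redistribution of the pieces that gives community $j$ exactly $r_{b,j}$ pieces of size $b$, for all $b$ and $j$, yields a member of $\Sigma$. Each member arises at most $m!$ times, so
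\[
\nu(\pi)\ge\frac{\prod_br_b!}{m!\prod_{b,j}r_{b,j}!}.
\]
The multinomial coefficient $r!/\prod_br_b!$ counts the distinct orderings of the piece sizes. These are compositions of the integer $mn$, of which there are at most $2^{mn}$. Also $\prod_{b,j}r_{b,j}!\le n^r$, because each $r_{b,j}\le n$. Using $r!\ge(r/e)^r$ and $m!\le m^m$, and writing $y=r/(mn)\in(0,1]$, we get
\[
\nu(\pi)\ge\frac{(r/e)^r}{2^{mn}n^rm^m}=m^{r-m}\,2^{-mn}\Big(\frac ye\Big)^{ymn}.
\]
The lemma follows from $(y/e)^y\ge1/e$ and $2e<e^2$.

\subsection{Proof of Lemma~\ref{LemRegular}}
\label{AppRegular}

We take $\eta$ to be a large constant multiple of $n\log N/\sqrt{\log n}$, which is $o(k_0\log N)$. Since $N\ge n$, each of $n\log\log N$, $n\sqrt{\log N}$, and $\sqrt n\log N$ is $O(n\log N/\sqrt{\log n})$. The condition $p(W_e)>0$ holds almost surely. We show that each of properties (1)--(3) fails with probability at most $N^{-3}$. Below, $C$ denotes an absolute constant that may change between occurrences.

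\emph{Moment bounds.} Let $Y_e=\max\{-1,\min\{1,d(W_e)\}\}$ and $V_e=e^{-d(W_e)/2}$. By~\eqref{EqnMGF},
\[
0\le\EE(1-V_e)=1-e^{-I/2}\le I/2,\qquad\EE(1-V_e)^2\le2(1-e^{-I/2})\le I.
\]
We have $|Y_e|\le C|1-V_e|$ and $|Y_e-2(1-V_e)|\le C(1-V_e)^2$. These follow from Taylor's theorem when $|d(W_e)|\le1$, and otherwise from the fact that $|1-V_e|\ge1-e^{-1/2}$. Hence
\begin{equation}
\label{EqnMoments}
|\EE Y_e|\le CI,\qquad\PP(d(W_e)>1)\le\EE Y_e^2\le CI.
\end{equation}

\emph{Property (1).} Call a pair \emph{strong} if $d(W_e)>1$. Call a piece \emph{large} if it has at least $n/\log N$ nodes, and \emph{small} otherwise. A partition has at most $\log N$ large pieces, so these can be chosen in at most $(1+\log N)^n$ ways. Given the large pieces of an admissible partition, the small pieces are determined by a forest of strong pairs that spans each of them.

A forest can be encoded by rooting its trees and letting every node name its parent, if it has one. By~\eqref{EqnMoments}, the expected number of forests of strong pairs is therefore at most $(1+CnI)^n$. Since $nI\le3\log N$, the expected number of admissible partitions is at most $\exp(Cn\log\log N)$. This is at most $N^{-3}e^\eta$, and Markov's inequality gives (1).

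\emph{Property (2).} Let
\[
\Xi=\max_{\xi\in\{-1,1\}^n}\Big|\sum_{i<j}\xi_i\xi_j(Y_{ij}-\EE Y_{ij})\Big|,\qquad x=n+1+3\log N.
\]
By Bernstein's inequality, \eqref{EqnMoments}, and a union bound over $\xi$, with probability at least $1-2^{n+1}e^{-x}\ge1-N^{-3}$ we have
\begin{equation}
\label{EqnXi}
\Xi\le C\big(\sqrt{xn^2I}+x\big)\le C\big(n\sqrt{\log N}+\sqrt n\log N\big).
\end{equation}
Consider any family of disjoint sets of nodes, each of size less than $n/\log N$, and let $E$ be the set of pairs inside these sets. Then $|E|\le n^2/\log N$. Give each set one uniform random sign, shared by its nodes, and give every other node its own sign, all independently. The mean of $\xi_i\xi_j$ is 1 for pairs in $E$ and 0 for all other pairs. Averaging over the signs shows that
\begin{equation}
\label{EqnSmall}
\Big|\sum_{e\in E}Y_e\Big|\le\Xi+CI|E|\le\Xi+Cn.
\end{equation}

Given $\pi$ with $|\pi|\ge2$, form $\pi'$ by splitting each small piece into the connected components of the strong pairs inside it. Then $\pi'$ is admissible. Let $E$ be the set of pairs inside small pieces of $\pi$, and let $E'\subseteq E$ be the set of pairs inside their components. We have $\partial\pi'=\partial\pi\cup(E\setminus E')$. No pair in $E\setminus E'$ is strong, so $d(W_e)\le Y_e$ on this set. Applying~\eqref{EqnSmall} to both $E$ and $E'$ gives
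\[
\cS(\partial\pi')\le\cS(\partial\pi)+\sum_{e\in E}Y_e-\sum_{e\in E'}Y_e\le\cS(\partial\pi)+2\Xi+Cn.
\]
By~\eqref{EqnXi}, this proves (2).

\emph{Property (3).} Lemma~\ref{LemAverage} with $t=\frac12$ and $s=2$ gives $\EE e^{\Delta_{1/2}/4}\le2^n$. By Markov's inequality, $\Delta_{1/2}\le4(n+3\log N)\le\eta$ with probability at least $1-N^{-3}$. This is (3).

\begin{thebibliography}{99}

\bibitem{ABH} E.~Abbe, A.~S. Bandeira, and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Transactions on Information Theory}, 62(1), 2016.

\bibitem{ADL} K.~Avrachenkov, M.~Dreveton, and L.~Leskel\"a. Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.

\bibitem{BDTWX} V.~Bagaria, J.~Ding, D.~Tse, Y.~Wu, and J.~Xu. Hidden Hamiltonian cycle recovery via linear programming. arXiv:1804.05436.

\bibitem{CX} Y.~Chen and J.~Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{Journal of Machine Learning Research}, 17(27), 2016.

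\bibitem{Cun} W.~H. Cunningham. Optimal attack and reinforcement of a network. \emph{Journal of the ACM}, 32(3), 1985.

\bibitem{DWXY} J.~Ding, Y.~Wu, J.~Xu, and D.~Yang. The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383.

\bibitem{Gal} R.~G. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{GD} M.~G\"osgens and M.~Dreveton. Recovering small communities in the planted partition model. arXiv:2504.01663.

\bibitem{GFL} S.~Guo, E.~X. Fang, and J.~Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.

\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Information limits for recovering a hidden community. arXiv:1509.07859.

\bibitem{HLL} P.~W. Holland, K.~B. Laskey, and S.~Leinhardt. Stochastic blockmodels: First steps. \emph{Social Networks}, 5(2), 1983.

\bibitem{HL} Z.~Hou and J.~Liu. Recovery thresholds for hidden weighted sparse graphs. \emph{Conference on Learning Theory}, 2026. arXiv:2606.14335.

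\bibitem{JL} V.~Jog and P.-L. Loh. Information-theoretic bounds for exact recovery in weighted stochastic block models using the Renyi divergence. arXiv:1509.06418.

\bibitem{JKV} A.~Johansson, J.~Kahn, and V.~Vu. Factors in random graphs. \emph{Random Structures \& Algorithms}, 33(1), 2008.

\bibitem{MNS} E.~Mossel, J.~Neeman, and A.~Sly. Consistency thresholds for the planted bisection model. \emph{Electronic Journal of Probability}, 21, 2016.

\bibitem{PK} A.~Pandey and S.~Kulkarni. Exact recovery in Gaussian weighted stochastic block model and planted dense subgraphs: Statistical and algorithmic thresholds. arXiv:2402.12515.

\bibitem{VH} S.~Verd\'u and T.~S. Han. A general formula for channel capacity. \emph{IEEE Transactions on Information Theory}, 40(4), 1994.

\bibitem{XJL} M.~Xu, V.~Jog, and P.-L. Loh. Optimal rates for community estimation in the weighted stochastic block model. \emph{Annals of Statistics}, 48(1), 2020.

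\bibitem{YP} S.-Y. Yun and A.~Proutiere. Optimal cluster recovery in the labeled stochastic block model. \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{ZZ} A.~Y. Zhang and H.~H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Annals of Statistics}, 44(5), 2016.

\end{thebibliography}

\end{document}
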